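# Sharp Convergence of Normalize-Then-Precondition: Safe Weight Radii, Tight Rates and the Benefit of Plain Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NormPre optimizer of Gong et al. (2026) applies a relaxed tangent map, normalizes rows, and then preconditions the spectrum globally (NormPre-G) or locally (NormPre-L). Its convergence theorem treats a simplified deterministic iteration under a condition that couples several angles with the spectrum. We prove a theorem that contains this result, holds under weaker hypotheses, and covers stochastic gradients, momentum, alternating orientation, RMS scaling, Newton–Schulz iterations and sketching. No accuracy assumption on the sketch is needed. We then determine the limits of the method for matrices with $m$ rows. Exact NormPre-G converges when squared weight-row norms stay below a constant smaller than $2/(1+\sqrt m)$. Above this threshold, one fixed smooth loss defeats every sufficiently small step-size schedule. For NormPre-L the threshold has order $m^{-1/4}$. The deterministic rate of both exact variants has a dimension factor of order $m$, which we prove unavoidable. In contrast, a rank-$r$ Gaussian sketch without oversampling or power iterations achieves the factor $3\sqrt r\,m^{3/4}$.

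## 1 Introduction

Optimizers for large language models increasingly use the matrix structure of the weights. Muon orthogonalizes the momentum (Jordan et al., 2024), RMNP normalizes its rows (Deng et al., 2026), and MuonEq does both in sequence (Chang et al., 2026). NormPre (Gong et al., 2026) adds a weight-dependent first stage. For a signal with rows $g_i$ and weights with rows $w_i$, it computes

$$
\underbrace{x_i=(I-w_iw_i^\top)g_i}_{\text{relaxed tangent map}},\qquad
\underbrace{\psi_i=x_i/\|x_i\|}_{\text{normalization}},\qquad
\underbrace{\Psi\mapsto P\Psi}_{\text{spectral preconditioning}}. \tag{1}
$$

Theorem 1 of Gong et al. is, to our knowledge, the best existing guarantee for this method. For an $L$-smooth loss on $\mathbb R^{m\times n}$ with initial gap $\Delta_0$, it gives

$$
\min_{0\le t\le T}\|\nabla\mathcal L(W_t)\|_F\le \frac{\max\{m,n\}}{\epsilon_0\gamma}\sqrt{\frac{2L\Delta_0}{T+1}}
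\qquad\text{if }\ \nu_t\gamma'\chi_t\le1-\epsilon_0\ \text{ for all }t. \tag{2}
$$

Here $\gamma,\gamma',\nu_t$ describe the position of the gradient relative to the weights, and $\chi_t$ is a spectral factor (Section 2.3). The result assumes exact gradients and one orientation, and omits momentum, RMS scaling and weight decay. For NormPre-G it needs full row rank, which a tall matrix never has. Its extension to sketching assumes that the sketched preconditioner is close to the exact one. This leaves a basic question:

> ***When does NormPre converge, and what is its true worst-case rate?***

The first and third stages of (1) each rotate a row, and descent is preserved as long as the two rotations add up to less than a right angle. We bound both rotations sharply and show that the method can fail when their sum is larger. Our contributions are as follows.

**(a) Convergence of the Full Optimizer.** Theorem 1 holds under a weight-norm condition, an angle condition, or the condition in (2). It implies (2), controls the nuclear norm of the gradient, and covers the components omitted there, including small weight decay.

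**(b) A Better Rate through Sketching.** Every Gaussian sketch satisfies the guarantee of exact NormPre-L in expectation. The plain sketch improves its dimension factor from order $m$ to $3\sqrt r\,m^{3/4}$ (Proposition 1).

**(c) Sharpness.** We find the largest safe weight radius, exactly for NormPre-G and up to replacing $m$ by $m-1$ for NormPre-L (Theorem 2). For the exact variants we prove a lower bound that matches the deterministic rate in all parameters (Theorem 3).

## 2 Geometric Foundations of Descent

This section studies one step. The signal $G\in\mathbb R^{m\times n}$ may be a gradient or a momentum. Rows are written as column vectors, and the column orientation follows by transposition.

### 2.1 Spectral Preconditioners

In (1), set $\psi_i=0$ if $x_i=0$. Let $\Gamma=\Psi\Psi^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Then $\operatorname{tr}\Gamma\le m$, and $s:=\sqrt{\lambda_1}\in[1,\sqrt m]$ if $\Psi\ne0$. Gong et al. use four implementations.

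- **G-Exact.** $P=(\Gamma^\dagger)^{1/2}$, so $P\Psi$ is the matrix sign of $\Psi$.
- **G-NS.** Newton–Schulz iterations apply an odd polynomial $\varphi$ to the singular values of $\Psi/\|\Psi\|_F$. We assume that $\varphi(z)/z$ is positive on $[0,1]$, and let $K$ be the ratio of its maximum to its minimum there. The output is $P\Psi$, where $P\succ0$ is a polynomial in $\Gamma$ with condition number at most $K$. For Muon's five-step quintic, $17/25\le\varphi(z)/z\le3.4445^5$ (Peng et al., 2026), so $K<714$.
- **L-Exact.** $P=I+\sum_k(\hat\lambda_k^{-1/2}-1)\hat a_k\hat a_k^\top$. The sum runs over those of the top $r$ eigenpairs $(\hat\lambda_k,\hat a_k)$ of $\Gamma$ that have $\hat\lambda_k>1$, where $1\le r\le m$.
- **L-Sketch.** Draw a fresh standard Gaussian $\Omega$ with $\min\{m,r+o\}$ columns. Let $B$ be the Gram–Schmidt basis of the columns of $Y=\Gamma^p\Psi\Omega$, with dependent columns dropped. Use the preceding formula with the Ritz pairs $(\hat\lambda_k,Bz_k)$, where $(\hat\lambda_k,z_k)$ are eigenpairs of $B^\top\Gamma B$ computed by a fixed rule. We call the sketch *plain* if $o=p=0$.

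Up to a constant, RMS scaling produces the direction

$$
U=P\Psi/\|P\Psi\|_F .
$$

Let $\bar U=\mathbb E_\Omega U$, with rows $\bar u_i$. Without sketching, $\bar U=U$. If $\Psi=0$, set $U=0$ and $s=1$.

### 2.2 Turning Angle and Alignment

Table 1 defines a *turning angle* $\beta=\beta(s)\in[0,\pi/2)$ and a *dimension factor* $A\ge\sqrt m$. The *safe radius* $\rho_*(s)$ is given by

$$
\rho_*(s)^2=\frac{2\cos\beta(s)}{1+\cos\beta(s)} .
$$

It is at most one and nonincreasing in $s$, so its worst value is $\rho_*(\sqrt m)$.

**Table 1.** Constants of the implementations.

| Implementation | $\cos\beta(s)$ | $\rho_*(\sqrt m)^2$ | $A$ |
|---|---|---|---|
| G-Exact | $1/s$ | $2/(1+\sqrt m)$ | $\sqrt{m\min\{m,n\}}$ |
| G-NS | $2\sqrt K/(1+K)$ | $4\sqrt K/(1+\sqrt K)^2$ | $K\sqrt m$ |
| L-Exact, any L-Sketch | $2\sqrt s/(1+s)$ | $4m^{1/4}/(1+m^{1/4})^2$ | $(m+1)/2$ |
| Plain L-Sketch | $2\sqrt s/(1+s)$ | $4m^{1/4}/(1+m^{1/4})^2$ | $3\sqrt r\,m^{3/4}$ |

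**Proposition 1 (Row Geometry).** *For every row with $\psi_i\neq0$,*

$$
\angle(\psi_i,\bar u_i)\le\beta(s),\qquad \langle\psi_i,\bar u_i\rangle\ge1/A .
$$

A sketched $P$ need not commute with $\Gamma$, but its normalized mean does. This is why sketch accuracy plays no role.

The gain for the plain sketch has a separate cause. Exact clipping can shrink a large cluster of parallel rows while the other rows keep $\|P\Psi\|_F$ large. With a plain sketch, those other rows also perturb the estimated subspace, so part of the cluster's signal escapes clipping.

### 2.3 Descent Conditions

Let $\rho=\max_i\|w_i\|$. Let $\theta$ be the largest angle $\angle(g_i,x_i)$. This angle is taken to be $0$ if $g_i=0$, and $\pi/2$ if $g_i\ne0=x_i$. For $\epsilon\in(0,1]$, we say that $(G,W)$ has **margin $\epsilon$** if at least one of the following holds.

- **(C1) Radius.** $\rho^2\le(1-\epsilon)\rho_*(s)^2$.
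- **(C2) Angle.** $\cos\theta-\sin\theta\tan\beta(s)\ge\epsilon$.
- **(C3) The condition of Gong et al.** All $x_i,w_i$ are nonzero and $\gamma(1-\nu\gamma'\chi)\ge\epsilon$, where
$$
\gamma=\min_i\sin\angle(g_i,w_i),\qquad \gamma'=\max_i\frac{\|\Psi w_i\|}{\|w_i\|},\qquad \nu=\max_i\frac{\|g_i-x_i\|}{\|x_i\|}.
$$
Here $\chi=\sqrt{\lambda_1/\lambda_m}$ for G-Exact (which requires $\Gamma\succ0$), $\chi=K$ for G-NS, and $\chi=s$ for NormPre-L.

**Proposition 2 (Descent).** *If $(G,W)$ has margin $\epsilon$, then $\langle G,\bar U\rangle_F\ge\frac\epsilon A\sum_i\|g_i\|$.*

**Remark 1.** If $\rho<\rho_*(\sqrt m)$, then (C1) holds with a positive margin for every signal. Condition (C2) allows weights of any size. When $\nu<1$, the angle $\theta$ is acute and $\sin\theta\le\nu$. So (C2) has a positive margin once $\nu s<1$ for G-Exact, or $\nu\sqrt s<1$ for NormPre-L. Neither new condition involves $\gamma$, $\gamma'$ or the smallest singular value.

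## 3 Convergence of NormPre

### 3.1 The Optimizer

Start from $W_0$ and $M_{-1}=0$. At step $t$, obtain a stochastic gradient $G_t$ and set $M_t=\mu M_{t-1}+G_t$, where $\mu\in[0,1)$. Apply Section 2.1 to $(M_t,W_t)$ in the active orientation, and let $U_t$ be the result in the original layout. Then update

$$
W_{t+1}=W_t-\eta\,(U_t+\lambda_{\rm wd}W_t).
$$

This is Algorithm 1 of Gong et al., with the constant $0.2\sqrt{mn}$ absorbed into $\eta$ and $\lambda_{\rm wd}$. The orientations may follow any fixed sequence. If both are used, $A$ denotes the larger of the two dimension factors.

### 3.2 The Convergence Guarantee

We call $\mathcal L$ $L$-smooth if its gradient is $L$-Lipschitz in Frobenius norm. Write $\Delta_0=\mathcal L(W_0)-\inf\mathcal L$ and $N=T+1$.

**Theorem 1 (Convergence of NormPre).** *Let $\mathcal L$ be $L$-smooth and bounded below. Suppose that, given the past, $G_t$ has mean $\nabla\mathcal L(W_t)$ and $\mathbb E\|G_t-\nabla\mathcal L(W_t)\|_F^2\le\sigma^2$. Suppose that, almost surely, $(M_t,W_t)$ has margin $\epsilon$ in the active orientation for $0\le t\le T$. Then for every implementation in Table 1, with $\lambda_{\rm wd}=0$,*

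$$
\frac1N\sum_{t=0}^T\mathbb E\|\nabla\mathcal L(W_t)\|_*\le\frac A\epsilon\left(\frac{\Delta_0}{\eta N}+\frac{L\eta}2+\frac{2L\eta\mu}{1-\mu}+2\sigma\sqrt{1-\mu}+\frac{4\sigma}{\sqrt N}\right). \tag{3}
$$

*With weight decay, (3) holds with an extra factor $5$, provided that $\lambda_{\rm wd}\rho_t\le\epsilon/(2A)$ at every step. Here $\rho_t$ is the largest weight-row norm in the active orientation.*

**Remark 2 (Rates).** For $\sigma=\mu=0$ and $\eta=\sqrt{2\Delta_0/(LN)}$, the bound is

$$
\frac A\epsilon\sqrt{\frac{2L\Delta_0}{N}}. \tag{4}
$$

For $\sigma>0$, take $1-\mu=\min\{1,\sqrt{L\Delta_0/(\sigma^2N)}\}$ and $\eta=\sqrt{(1-\mu)\Delta_0/(LN)}$. The bound becomes

$$
\mathcal O\!\left(\frac A\epsilon\left[\Big(\frac{L\Delta_0\sigma^2}{N}\Big)^{1/4}+\frac{\sqrt{L\Delta_0}+\sigma}{\sqrt N}\right]\right).
$$

**Remark 3 (The earlier theorem is a special case).** For G-Exact and NormPre-L in a fixed orientation, RMS scaling may be replaced by $U=P\Psi/\sqrt m$. Theorem 1 then holds with $A=m$ (Appendix A.1). The hypotheses of Gong et al. imply (C3) with $\epsilon=\epsilon_0\gamma$. Taking $\sigma=\mu=0$ and $\eta=C\sqrt{m/N}$ recovers their bound for every $C>0$, with the nuclear norm on the left and $m$ in place of $\max\{m,n\}$. For L-Sketch, the same bound holds in expectation without their approximation hypothesis.

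**Remark 4 (An unconditional variant).** Suppose that, inside (1) only, each $w_i$ is clipped to norm at most $\rho_*(\sqrt m)/\sqrt2$. Proposition 2 then applies with $\epsilon=1/2$ at every step. For this modified optimizer, (3) needs no hypothesis on the trajectory.

The propositions are proved in Appendix A.1, and Theorem 1 in Appendix A.2.

## 4 Sharpness

Throughout this section, gradients are exact, the orientation is fixed, $\lambda_{\rm wd}=0$ and $4\le m\le n$. The proofs are in Appendices A.3–A.5.

### 4.1 The Safe Radius

The radius condition can be stated in terms of the loss alone. Let $\mathcal L$ have a Lipschitz gradient and let $0<\Delta_0<\infty$. Call $(\mathcal L,W_0)$ **$\rho$-confined** if every $W$ with $\mathcal L(W)\le\mathcal L(W_0)+\Delta_0$ has all row norms at most $\rho$.

**Theorem 2 (Sharp Radius Threshold).** *Consider G-Exact or L-Exact with $\mu=0$.*

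*(a) If $\rho<\rho_*(\sqrt m)$, then on every $\rho$-confined problem the step size of Remark 2 achieves (4) with $\epsilon=1-\rho^2/\rho_*(\sqrt m)^2$.*

*(b) Let $\rho>\rho_*(\sqrt m)$ for G-Exact, or $\rho>\rho_*(\sqrt{m-1})$ for L-Exact. There exist a loss $\mathcal L$, constants $c_0,\bar\eta>0$ and an $m$-dimensional box of initial points, each giving a $\rho$-confined problem, with the following property. For every sequence of step sizes in $(0,\bar\eta]$ and almost every $W_0$ in the box, all iterates have row norms at most $\rho$, and*

$$
\|\nabla\mathcal L(W_t)\|_F\ge c_0\qquad\text{for all }t\ge0 .
$$

*The conclusion for L-Exact also holds almost surely for L-Sketch with $r+o\ge2$.*

Above the threshold, one row can be made to ascend while the others descend. NormPre then performs sign descent–ascent and circles forever.

### 4.2 A Matching Lower Bound

**Theorem 3 (Lower Bound).** *Consider G-Exact or L-Exact, so that $A=m$ or $A=(m+1)/2$. Fix $L,\Delta>0$, $\epsilon\in(0,1)$, $\mu\in[0,1)$, $T\ge1$ and any positive step sizes $\eta_0,\dots,\eta_{T-1}$. There exist $W_0$ and an $L$-smooth loss with $\Delta_0\le\Delta$ such that (C2) holds with margin $\epsilon$ for all $t\le T$, and*

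$$
\min_{0\le t\le T}\|\nabla\mathcal L(W_t)\|_F\ge\frac13\sqrt{\frac{L\Delta}{1+\epsilon^2T/A^2}} .
$$

Smoothness always gives $\|\nabla\mathcal L(W_0)\|_F\le\sqrt{2L\Delta_0}$. Together with (4), this matches Theorem 3 up to an absolute constant.

### 4.3 Comparisons of NormPre-G and NormPre-L

*(a) Localized preconditioning tolerates larger weights.* The safe radius has order $m^{-1/4}$ for G-Exact and $m^{-1/8}$ for NormPre-L. At $m=768$ the values are about $0.26$ and $0.73$. Five-step G-NS has safe radius at least $0.37$ at every width. These are worst-case thresholds. Trained weights may exceed them and still satisfy (C2).

*(b) Approximation can improve the worst-case rate.* At a fixed margin in (C2), both exact variants need order $m^2L\Delta_0/\delta^2$ steps to reach a small gradient norm $\delta$. The plain sketch needs $\mathcal O(rm^{3/2}L\Delta_0/\delta^2)$ steps, and G-NS needs $\mathcal O(K^2mL\Delta_0/\delta^2)$. These gains are asymptotic, since they require $m\gg r^2$ and $m\gg K^2$ respectively.

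## 5 Related Work

**Orthogonalization and Normalization.** Stochastic guarantees are known for RMNP (Deng et al., 2026) and row-normalized MuonEq (Chang et al., 2026), neither of which has a tangent stage. Nora (Yuan et al., 2026) has a tangent stage but does not mix rows afterwards. The thresholds above come from the interaction of these two operations. Peng et al. (2026) analyze finite Newton–Schulz iterations for Muon through the ratio $\varphi(z)/z$, and we adopt that device. Our momentum estimate follows Cutkosky and Mehta (2020).

**Operator Angles and Sketching.** Adding turning angles to decide whether a product of positive operators preserves descent is a classical idea (Gustafson, 1968). The sketch is that of Halko et al. (2011). Gaussian symmetry has been used to diagonalize expected projections by Gower (2016) and by Dereziński and Rebrova (2022), and we apply it to the normalized Ritz preconditioner. Choudhury et al. (2026) give gap-free guarantees for a sketched low-rank polar update. Their update keeps the sketched subspace, whereas NormPre-L shrinks it.

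**Closely Relevant Work.** The algorithm, condition (C3), and the use of the smallest eigenvalue of $P$ to bound alignment are due to Gong et al. (2026). Zhang and Lin (2026) prove matching deterministic bounds for NorMuon, which normalizes after orthogonalization. The base function in our proof of Theorem 3 adapts their constant-gradient construction. The hard matrices, the dependence on the margin, and their realization through the tangent map are specific to this paper.

## 6 Conclusion

Two row-wise angles govern the convergence of NormPre. Bounding them gives a guarantee for the full optimizer, a sharp safe radius and tight deterministic rates for the exact variants. Three questions remain open here: (a) whether the exponent $3/4$ is optimal for the plain sketch; (b) whether the dependence on $A/\epsilon$ is tight in the stochastic term; (c) whether the lower bounds persist under alternating orientation.

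# Appendix

## A Proofs

### A.1 Lemmas and One-Step Geometry

Assume $\Psi\ne0$. Define $\bar P=\mathbb E[P/\|P\Psi\|_F]$, so that $\bar U=\bar P\Psi$.

**Lemma 1.** *There is a compact SVD $\Psi=\sum_j\sqrt{\lambda_j}\,a_jb_j^\top$ and scalars $q_j$ such that $\bar Pa_j=q_ja_j$ for all $j$. Consequently $\bar u_i=Q\psi_i$, where $Q=\sum_jq_jb_jb_j^\top$.*

*Proof.* Without sketching, $P$ and $\Gamma$ share an eigenbasis. For the sketch, take any compact SVD, fix $j$, and put $J=I-2a_ja_j^\top$ and $J'=I-2b_jb_j^\top$. Then $\Psi J'=J\Psi$ and $J\Gamma=\Gamma J$.

Replacing $\Omega$ by the identically distributed $J'\Omega$ sends $Y$ to $JY$ and $B$ to $JB$. It leaves $B^\top\Gamma B$ unchanged. Hence it sends $P$ to $JPJ$ and preserves $\|P\Psi\|_F^2=\operatorname{tr}(P^2\Gamma)$. Thus $\bar P=J\bar PJ$. It follows that $\bar P$ preserves the $(-1)$-eigenspace of $J$, which is the line through $a_j$.

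In all cases, $\bar P\Psi=\sum_jq_j\sqrt{\lambda_j}\,a_jb_j^\top=\Psi Q$. ∎

**Lemma 2.** *For the plain sketch, $q_j\ge1/(3\sqrt r\,m^{3/4})$ whenever $\lambda_j>0$.*

*Proof.* Work in an eigenbasis of $\Gamma$ extending the $a_j$, so that $\Gamma=\Lambda$ is diagonal and $q_j=\mathbb E[P_{jj}/\|P\Psi\|_F]$. In distribution, $Y=\Lambda^{1/2}Z$ with $Z$ a standard Gaussian $m\times r$ matrix. Let $\Pi$ be the orthogonal projector onto the range of $Y$, and set

$$
d=1-\Pi_{jj},\qquad R=\operatorname{tr}((I-\Pi)\Lambda).
$$

We have $P\succeq I-\Pi$ and $P\succeq m^{-1/2}I$. Since $o=0$, every Ritz value above one is clipped. Therefore

$$
P_{jj}\ge\max\{d,m^{-1/2}\},\qquad \|P\Psi\|_F^2=R+\sum_k\min\{1,\hat\lambda_k\}\le R+r. \tag{5}
$$

**We first compare $R$ with $d$.** Multiply $Z$ on the right by an orthogonal matrix, depending only on row $j$, that turns this row into $(\xi,0,\dots,0)$. This does not change $\Pi$. We have $\mathbb E\xi^2=r$, and the other rows remain standard Gaussian and independent of $\xi$.

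Let $\Pi'$ project onto the span of columns $2,\dots,r$ of the rotated $Y$. Then $\Pi'e_j=0$. Put $\Lambda'=\Lambda-\lambda_je_je_j^\top$. The first column is $\sqrt{\lambda_j}\,\xi e_j+y$, where $y\sim\mathcal N(0,\Lambda')$ and $\xi,y,\Pi'$ are independent. Define

$$
v=(I-\Pi')y,\qquad \tau=\operatorname{tr}((I-\Pi')\Lambda')\le m-\lambda_j .
$$

Then $v\perp e_j$, and $\Pi-\Pi'$ projects onto the line through $\sqrt{\lambda_j}\,\xi e_j+v$. Hence

$$
d=\frac{\|v\|^2}{\lambda_j\xi^2+\|v\|^2},\qquad R=\lambda_jd+\operatorname{tr}((I-\Pi)\Lambda')\le\lambda_jd+\tau .
$$

Condition on $\Pi'$. If $\tau=0$, then $d=R=0$ almost surely, and (5) gives $P_{jj}/\|P\Psi\|_F\ge(rm)^{-1/2}$, which suffices. Otherwise $V=\|v\|^2/\tau$ is a convex combination of squares of standard Gaussians, and

$$
R/d\le\lambda_j+\tau+\lambda_j\xi^2/V\le m(1+\xi^2/V).
$$

**We next take expectations.** By (5), both $P_{jj}^2\ge1/m$ and $P_{jj}^2\ge d/\sqrt m$ hold. So

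$$
\frac{\|P\Psi\|_F^2}{P_{jj}^2}\le rm+\sqrt m\,\frac Rd\le m^{3/2}\left(2r+\frac{\xi^2}V\right).
$$

Jensen's inequality in $\xi^2$ gives

$$
\mathbb E\left[\frac{P_{jj}}{\|P\Psi\|_F}\,\Big|\,\Pi'\right]\ge\frac1{\sqrt r\,m^{3/4}}\;\mathbb E\left[\sqrt{\frac V{2V+1}}\,\Big|\,\Pi'\right].
$$

The function $V\mapsto\sqrt{V/(2V+1)}$ is concave. The last expectation is therefore at least $\mathbb E[|z|(2z^2+1)^{-1/2}]$ for $z\sim\mathcal N(0,1)$. Under the probability measure weighted by $|z|/\mathbb E|z|$, the mean of $z^2$ is $2$. Jensen's inequality for this measure gives the lower bound $\mathbb E|z|/\sqrt5=\sqrt{2/(5\pi)}>1/3$. ∎

**Proof of Proposition 1.** The unit vector $\psi_i$ lies in the span of the $b_j$. By Lemma 1, $\langle\psi_i,\bar u_i\rangle\ge\min_jq_j$.

If all $q_j$ lie in $[q,\kappa q]$ with $q>0$, then $(Q-qI)(\kappa qI-Q)\succeq0$ on that span. Hence

$$
(1+\kappa)q\langle\psi_i,Q\psi_i\rangle\ge\|Q\psi_i\|^2+\kappa q^2\ge2\sqrt\kappa\,q\|Q\psi_i\|.
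$$

This is the Kantorovich bound

$$
\cos\angle(\psi_i,\bar u_i)\ge2\sqrt\kappa/(1+\kappa). \tag{6}
$$

*G-Exact.* Row $i$ of $P\Psi$ has norm at most one. Its inner product with $\psi_i$ is $\sum_j\lambda_j^{-1/2}\langle\psi_i,b_j\rangle^2\ge1/s$. Also $\|P\Psi\|_F^2=\operatorname{rank}\Psi\le\min\{m,n\}$. Both claims follow.

*G-NS.* Apply (6) with $\kappa=K$. Since $\|P\Psi\|_F\le\sqrt m\|P\|_{\rm op}$, we also have $q_j\ge1/(K\sqrt m)$.

*NormPre-L.* Ritz values are at most $s^2$, so $s^{-1}I\preceq P\preceq I$ for every realization. Dividing by $\|P\Psi\|_F$ and averaging shows that $\bar P$ has condition number at most $s$. Apply (6) with $\kappa=s$.

For the alignment, let $\hat\lambda$ be the largest selected value, or $1$ if none is selected. Then $P\succeq\hat\lambda^{-1/2}I$. Since $\hat a_k^\top\Gamma\hat a_k=\hat\lambda_k$, summing over the selected modes gives

$$
\|P\Psi\|_F^2=\operatorname{tr}\Gamma-\sum_k(\hat\lambda_k-1)\le m+1-\hat\lambda .
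$$

As $\hat\lambda(m+1-\hat\lambda)\le(m+1)^2/4$, we obtain $\bar P\succeq\frac2{m+1}I$. Lemma 2 gives the last row of Table 1. ∎

For Remark 3, replace the divisor $\|P\Psi\|_F$ by $\sqrt m$. Lemma 1, the angle bounds and the condition-number bounds are unchanged. Moreover $\|U\|_F\le1$ and $q_j\ge1/(s\sqrt m)\ge1/m$. The proofs of Proposition 2 and Theorem 1 use no other properties of $U$.

**Lemma 3.** *Let $\psi,u$ be unit vectors with $c=\langle\psi,u\rangle$, and let $\|w\|=\varrho<1$. Then*

$$
\langle(I-ww^\top)^{-1}\psi,u\rangle\ge\frac{c-\varrho^2(1+c)/2}{1-\varrho^2},
$$

*with equality if $w$ is a multiple of $\psi-u$.*

*Proof.* The left side equals $c+\langle w,\psi\rangle\langle w,u\rangle/(1-\varrho^2)$. Moreover,

$$
4\langle w,\psi\rangle\langle w,u\rangle=\langle w,\psi+u\rangle^2-\langle w,\psi-u\rangle^2\ge-2\varrho^2(1-c).
$$

Equality holds in the stated case because $\psi+u\perp\psi-u$. ∎

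**Proof of Proposition 2.** Rows with $g_i=0$ contribute nothing. Under each condition, $g_i\ne0$ implies $x_i\ne0$. Put $\alpha_i=\langle\psi_i,\bar u_i\rangle\ge1/A$. It suffices to prove $\langle g_i,\bar u_i\rangle\ge\epsilon\alpha_i\|g_i\|$.

*Under (C1).* Let $\varrho=\|w_i\|<1$ and $c=\alpha_i/\|\bar u_i\|\ge\cos\beta$. Then $\varrho^2\le(1-\epsilon)\,2c/(1+c)$. We have $g_i=\|x_i\|(I-w_iw_i^\top)^{-1}\psi_i$, so $\|g_i\|\le\|x_i\|/(1-\varrho^2)$. Lemma 3 gives

$$
\langle g_i,\bar u_i\rangle\ge\frac{\|x_i\|\,\|\bar u_i\|\,\epsilon c}{1-\varrho^2}\ge\epsilon\alpha_i\|g_i\| .
$$

*Under (C2).* The condition forces $\theta<\pi/2$. The component of $g_i$ along $\psi_i$ is at least $\|g_i\|\cos\theta$. The components of $g_i$ and $\bar u_i$ orthogonal to $\psi_i$ have norms at most $\|g_i\|\sin\theta$ and $\alpha_i\tan\beta$. Hence $\langle g_i,\bar u_i\rangle\ge\alpha_i\|g_i\|(\cos\theta-\sin\theta\tan\beta)$.

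*Under (C3).* The condition number of $\bar P$ is at most $\chi$, and $\alpha_i\ge\lambda_{\min}(\bar P)$. Therefore

$$
|\langle w_i,\bar u_i\rangle|=|e_i^\top\bar P\Psi w_i|\le\chi\alpha_i\gamma'\|w_i\| .
$$

Since $g_i-x_i$ is parallel to $w_i$, this gives $\langle g_i,\bar u_i\rangle\ge\alpha_i\|x_i\|(1-\nu\gamma'\chi)$. Finally $\|x_i\|\ge\gamma\|g_i\|$, because $x_i$ and $g_i$ have the same component orthogonal to $w_i$. ∎

### A.2 Convergence of NormPre

**Proof of Theorem 1.** Write $\nabla_t=\nabla\mathcal L(W_t)$ and define

$$
S_t=\sum_{j=0}^t\mu^j,\qquad \widetilde M_t=M_t/S_t,\qquad E_t=\widetilde M_t-\nabla_t .
$$

The direction and the margin are unchanged when $M_t$ is replaced by $\widetilde M_t$. Let $\|\cdot\|_{2,1}$ be the sum of the row norms in the active orientation. It satisfies $\|\cdot\|_*\le\|\cdot\|_{2,1}\le A\|\cdot\|_F$.

Let $D_t=U_t+\lambda_{\rm wd}W_t$, and let $\bar D_t$ be its mean over the current sketch. Set $(\alpha,b)=(\epsilon/A,1)$ without weight decay, and $(\alpha,b)=(\epsilon/(2A),3/2)$ with it. We have $\|W_t\|_F\le A\rho_t$ and $|\langle\widetilde M_t,W_t\rangle|\le\rho_t\|\widetilde M_t\|_{2,1}$. With Proposition 2, these give

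$$
\|D_t\|_F\le b,\qquad \langle\widetilde M_t,\bar D_t\rangle\ge\alpha\|\widetilde M_t\|_{2,1}.
$$

In both cases $b+\alpha A\le2$, so

$$
\langle\nabla_t,\bar D_t\rangle\ge\alpha\|\widetilde M_t\|_{2,1}-b\|E_t\|_F\ge\alpha\|\nabla_t\|_*-2\|E_t\|_F .
$$

Smoothness now yields

$$
\mathbb E\mathcal L(W_{t+1})\le\mathbb E\mathcal L(W_t)-\eta\alpha\,\mathbb E\|\nabla_t\|_*+2\eta\,\mathbb E\|E_t\|_F+\tfrac12Lb^2\eta^2. \tag{7}
$$

It remains to bound $E_t$. With weights $\omega_j=\mu^j/S_t$,

$$
E_t=\sum_{j=0}^t\omega_j(G_{t-j}-\nabla_{t-j})+\sum_{j=0}^t\omega_j(\nabla_{t-j}-\nabla_t).
$$

The second sum has norm at most $Lb\eta\sum_jj\omega_j\le Lb\eta\mu/(1-\mu)$, since truncating a geometric distribution lowers its mean. The first sum consists of martingale differences. Its second moment is at most

$$
\sigma^2\sum_j\omega_j^2\le\frac{\sigma^2}{S_t}=\sigma^2\left(1-\mu+\frac{\mu^{t+1}}{S_t}\right)\le\sigma^2\left(1-\mu+\frac1{t+1}\right).
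$$

Consequently,

$$
\frac1N\sum_{t=0}^T\mathbb E\|E_t\|_F\le\frac{Lb\eta\mu}{1-\mu}+\sigma\sqrt{1-\mu}+\frac{2\sigma}{\sqrt N}.
$$

Sum (7) over $t$ and divide by $\eta\alpha N$. This gives (3) without weight decay. With weight decay, each term grows by a factor of at most $2b^2<5$. ∎

### A.3 Extremal Normalized Updates

**Lemma 4.** *Let $4\le m\le n$. The following matrices $\Psi$ with unit rows exist, where $u_i$ denotes row $i$ of $U$.*

*(G) For G-Exact, there is a family with $\Gamma\succ0$ along which $s\to\sqrt m$, $\cos\angle(\psi_1,u_1)\to m^{-1/2}$ and $\langle\psi_1,u_1\rangle\to1/m$.*

*(L) For L-Exact and each integer $3\le k\le m$, there is a matrix with $s^2\in[k-1,k]$ and*

$$
\angle(\psi_1,u_1)=\beta(s),\qquad \langle\psi_1,u_1\rangle=\frac2{(1+s)\sqrt{m+1-s^2}} .
$$

*For $k=m$ this matrix has rank two.*

*In both cases, changing the signs of rows of $\Psi$ changes the signs of the same rows of $U$.*

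*Proof.* (G) Take $\Gamma=(1-\delta)\mathbf 1\mathbf 1^\top+\delta I$ and $\Psi=[\Gamma^{1/2},0]$. Then $U=[I,0]/\sqrt m$, and $(\Gamma^{1/2})_{11}\to m^{-1/2}$ as $\delta\downarrow0$.

(L) Set $\psi_2=\dots=\psi_k=e_1$ and $\psi_1=e_1\cos\phi+e_2\sin\phi$. Let the other rows be orthonormal and orthogonal to $e_1,e_2$. On $\operatorname{span}(e_1,e_2)$, the matrix $\Psi^\top\Psi$ has eigenvalues $s^2\in[k-1,k]$ and $k-s^2\le1$. So exactly one mode is clipped.

Let $b$ be the top unit eigenvector. As $\phi$ goes from $0$ to $\pi/2$, the quantity $\langle\psi_1,b\rangle^2$ moves continuously from $1$ to $0$. Choose $\phi$ at which it equals $s/(1+s)$.

The first row of $P\Psi$ is $(I-(1-1/s)bb^\top)\psi_1$. It has squared norm $1/s$, and its inner product with $\psi_1$ is $2/(1+s)$. Also $\|P\Psi\|_F^2=m+1-s^2$. This proves both formulas.

In both cases $P\Psi$ equals $\Psi$ times a function of $\Psi^\top\Psi$. Row signs do not affect $\Psi^\top\Psi$, which proves the last claim. ∎

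### A.4 The Radius Threshold

**Proof of Theorem 2(a).** We show by induction that $\mathcal L(W_t)\le\mathcal L(W_0)+t\Delta_0/N$ for $t\le N$. If this holds at step $t$, confinement gives (C1), so $\langle\nabla\mathcal L(W_t),U_t\rangle\ge0$. By smoothness, the loss then increases by at most $L\eta^2/2=\Delta_0/N$. Hence (C1) holds throughout, and Theorem 1 applies. ∎

**Proof of Theorem 2(b).** Take $\Psi$ from Lemma 4, with $k=m$ in case (L). By the hypothesis on $\rho$, we can choose it so that $c=\cos\angle(\psi_1,u_1)$ satisfies

$$
\sqrt{2c/(1+c)}<\varrho<\varrho'<\min\{\rho,1\}
$$

for some $\varrho,\varrho'$.

**We first construct coordinates along the update directions.** Let $w_1^*$ be a multiple of $\psi_1-u_1/\|u_1\|$ with norm $\varrho$, and let $w_i^*=0$ for $i\ge2$. For $|z|\le3$, define

$$
w_i(z)=w_i^*+\kappa zu_i,\qquad y_i(z)=(I-w_i(z)w_i(z)^\top)^{-1}\psi_i .
$$

The equality case of Lemma 3 gives $\langle y_1(0),u_1\rangle<0$. Proposition 1 gives $\langle y_i(0),u_i\rangle>0$ for $i\ge2$. Fix $\kappa>0$ so small that these signs persist and $\|w_i(z)\|<\varrho'$ for all $|z|\le3$. Put

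$$
v_i(z)=\frac{y_i(z)}{\kappa\langle y_i(z),u_i\rangle},\qquad \pi_i(w)=\frac{\langle w-w_i^*,u_i\rangle}{\kappa\|u_i\|^2},
$$

$$
\zeta_i(w)=\pi_i(w)+\big\langle v_i(\pi_i(w)),\,w-w_i(\pi_i(w))\big\rangle .
$$

The function $\zeta_i$ is smooth where $|\pi_i|<3$. Since $\kappa\langle v_i,u_i\rangle=1$, we have

$$
\zeta_i(w_i(z))=z,\qquad \nabla\zeta_i(w_i(z))=v_i(z),\qquad \|v_i(z)\|\ge1/\kappa .
$$

Using a cutoff, make $\zeta_i$ smooth and compactly supported on $\mathbb R^n$, without changing it near the segment $\{w_i(z):|z|\le2\}$.

**We next define the loss.** Let $\omega$ be the odd function with $\omega(z)=\min\{z,1-z\}$ for $z\ge0$. Set

$$
f(z)=z_1z_2+\int_{z_2}^{z_1}\omega(x)\,dx+\frac12\sum_{i\ge3}z_i^2,
$$

$$
\mathcal L(W)=f(\zeta_1(w_1),\dots,\zeta_m(w_m))+C\sum_i(\|w_i\|-\varrho')_+^2 .
$$

Both terms have Lipschitz gradients, and the first is bounded in absolute value by some $C_0$. Choose $C>4C_0/(\rho-\varrho')^2$.

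For $z\in[-2,2]^m$, let $W(z)$ have rows $w_i(z_i)$. If $W_0=W(z)$, then $\mathcal L(W_0)+\Delta_0\le3C_0$. Any matrix with a row norm above $\rho$ has loss above $3C_0$. This proves the sublevel condition in the definition of confinement.

**We now compute the dynamics.** At $W(z)$, row $i$ of the gradient is $\partial_if(z)\,v_i(z_i)$. Hence

$$
x_i=\frac{\partial_if(z)}{\kappa\langle y_i(z_i),u_i\rangle}\,\psi_i .
$$

If no partial derivative vanishes, the normalized matrix is $\Psi$ up to row signs. By Lemma 4, a step of size $\eta_t$ leads to $W(z^+)$, where, with $d=\eta_t/\kappa$,

$$
(z_1,z_2)^+=(z_1,z_2)+d\operatorname{sign}V(z_1,z_2),\qquad z_i^+=z_i-d\operatorname{sign}z_i\quad(i\ge3),
$$

$$
V=(\partial_1f,-\partial_2f)=(z_2+\omega(z_1),\ \omega(z_2)-z_1).
$$

Take $\bar\eta=\kappa/4$, so that $d\le1/4$. For $i\ge3$, the bound $|z_i|\le1$ is then preserved.

**Finally, we exhibit an invariant annulus.** Let

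$$
\mathcal Q=\{1<z_1+z_2\le\tfrac32,\ \ -\tfrac32\le z_1-z_2<1\},\qquad \mathcal R(z_1,z_2)=(z_2,-z_1).
$$

On $\mathcal Q$ we have $z_1>-1/4$ and $z_2>0$, so $V_2\le1-z_2-z_1<0$. There are two cases for $V_1$.

- If $z_1\le1/2$, then $V_1=z_1+z_2>1$.
- If $z_1>1/2$, then $V_1=1-z_1+z_2>0$. Since also $V_2\le z_2-z_1$, we get $V_1-V_2\ge1$.

So $V_1>0>V_2$ and $|V_1|+|V_2|\ge1$ on $\mathcal Q$.

A step from $\mathcal Q$ therefore preserves $z_1+z_2$ and increases $z_1-z_2$ by $2d\le1/2$. Unless the new point has $z_1-z_2=1$, it lies in $\mathcal Q$ or in

$$
\mathcal R\mathcal Q=\{1<z_1-z_2\le\tfrac32,\ \ -1<z_1+z_2\le\tfrac32\}.
$$

Both $V$ and the sign map commute with $\mathcal R$. Thus the union of the four rotations of $\mathcal Q$ is invariant, provided that the lines $|z_1\pm z_2|=1$ are never hit. This union lies in $[-2,2]^2$, and $|V_1|+|V_2|\ge1$ on it.

Take the initial $z$ in the box $\mathcal Q\times(-1,1)^{m-2}$. For a fixed step sequence, all possible displacements of $z$ form a countable set. So for almost every initial $z$, the orbit avoids those lines and the hyperplanes $z_i=0$ for $i\ge3$. Along such an orbit, all row norms are below $\varrho'$ and

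$$
\|\nabla\mathcal L(W_t)\|_F\ge\|V\|_2/\kappa\ge1/(\sqrt2\,\kappa)=:c_0 .
$$

In case (L), every normalized matrix on the orbit has rank two. A Gaussian sketch with at least two columns recovers its range almost surely, so L-Sketch takes the same steps. ∎

### A.5 The Lower Bound

**Proof of Theorem 3.** Take $\Psi$ from Lemma 4. In case (L), use $k=\lfloor m/2\rfloor+1$. Then $|s^2-A|\le1$, and

$$
(1+s)^2(m+1-s^2)\ge s^2(m+1-s^2)+1\ge A^2 .
$$

So $\langle\psi_1,u_1\rangle\le2/A$ in that case.

**We first choose a poorly aligned gradient.** Let $\epsilon'=\min\{1,1.1\epsilon\}>\epsilon$. Choose $\theta\in[0,\pi/2)$ with $\cos\theta-\sin\theta\tan\beta(s)=\epsilon'$. Let $h_1$ be the unit vector in $\operatorname{span}(\psi_1,u_1)$ at angle $\theta$ from $\psi_1$, on the side opposite to $u_1$. With $\beta_1=\angle(\psi_1,u_1)\le\beta(s)$,

$$
c:=\langle h_1,u_1\rangle=\langle\psi_1,u_1\rangle(\cos\theta-\sin\theta\tan\beta_1)\in(0,1).
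$$

In case (L), $\beta_1=\beta(s)$, so $c\le2\epsilon'/A$. In case (G), $c\to\epsilon'/A$ along the family. In either case we can fix $\Psi$ with $c\le2.2\,\epsilon/A$.

Let $H=e_1h_1^\top$, and write $H=cU+\sqrt{1-c^2}\,U^\perp$, where $U^\perp$ is orthogonal to $U$ and has unit Frobenius norm.

**We next build a function with constant gradient at the intended iterates.** Define

$$
\tau_t=\sum_{j<t}\eta_j,\qquad W_t=W_0-\tau_tU,\qquad \mathcal S=(-\infty,0]\cup\{\tau_1,\dots,\tau_T\},
$$

$$
L'=0.9L,\qquad g=0.9\sqrt{\frac{L\Delta}{c^2T+1/2}} .
$$

The point $W_0$ is chosen below. In the coordinates $z=-\langle W-W_0,U\rangle$ and $y=\langle W-W_0,U^\perp\rangle$, let

$$
F(W)=\int_0^z\big(L'\operatorname{dist}(x,\mathcal S)-gc\big)\,dx+g\sqrt{1-c^2}\,y+\frac{L'}2y^2 .
$$

Then $F$ is $L'$-smooth, $F(W_0)=0$, and $\nabla F(W_t)=gH$ for all $t\le T$.

The integral is nonnegative for $z\le0$. On $[0,\infty)$, the negative part of its integrand is covered by $T$ triangles of area $g^2c^2/L'$ and one half-triangle. Hence

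$$
\inf F\ge-\frac{g^2}{L'}\left(c^2T+\frac{c^2}2+\frac{1-c^2}2\right)=-0.9\Delta .
$$

**Finally, we perturb $F$ so that NormPre follows these iterates.** Put $h_i=\psi_i$ for $i\ge2$. Choose unit vectors $b_i\perp h_i$ for all $i$, with $\psi_1\in\operatorname{span}(h_1,b_1)$. Let $W_0$ have rows $Rb_i$. As $R\to\infty$, for each $t\le T$ and each $i$,

$$
(I-w_{t,i}w_{t,i}^\top)^{-1}=I-\frac{w_{t,i}w_{t,i}^\top}{\|w_{t,i}\|^2-1}\ \longrightarrow\ I-b_ib_i^\top .
$$

Let $\widetilde M_t$ have rows $d_i(I-w_{t,i}w_{t,i}^\top)^{-1}\psi_i$, where $d_1=g/\cos\theta$ and $d_i=1/R$ for $i\ge2$. The relaxed tangent map followed by normalization sends $\widetilde M_t$ exactly to $\Psi$. The angle in (C2) tends to $\theta$ in the first row and to zero in the others. Since $\epsilon'>\epsilon$, condition (C2) holds with margin $\epsilon$ for large $R$.

Moreover, $\widetilde M_t\to gH$. With $S_t=\sum_{j\le t}\mu^j$, define

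$$
G_0=\widetilde M_0,\qquad G_t=S_t\widetilde M_t-\mu S_{t-1}\widetilde M_{t-1}\quad(t\ge1).
$$

These gradients produce the momentum $M_t=S_t\widetilde M_t$. Since $S_t-\mu S_{t-1}=1$, we have $G_t\to gH$.

Fix a smooth function $\Xi$ that equals one near the origin and is supported in the ball of radius $\frac12\min_t\eta_t$. Set

$$
\mathcal L(W)=F(W)+\sum_{t=0}^T\langle G_t-gH,\,W-W_t\rangle\,\Xi(W-W_t).
$$

Then $\nabla\mathcal L(W_t)=G_t$. By induction, NormPre generates exactly $W_0,\dots,W_T$.

As $R\to\infty$, the added sum and its first two derivatives tend uniformly to zero. So for large $R$, the loss is $L$-smooth and $\Delta_0\le\Delta$. Also $\|G_t\|_F\to g$, and $c\le2.2\,\epsilon/A$ gives

$$
g\ge\frac{0.9}{2.2}\sqrt{\frac{L\Delta}{1+\epsilon^2T/A^2}} .
$$

Since $0.9/2.2>1/3$, every sufficiently large $R$ gives the claim. ∎
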